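# When Is There a Simplest Solution? Least Hierarchical Tensor Rank in Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent over hierarchical tensor factorization, a model equivalent to certain deep convolutional networks, tends toward low hierarchical tensor rank. This rank is a tuple, so the solutions that fit a training set may have several incomparable minimal ranks. We ask when they have a least one.

For every mode tree, we characterize the sets of missing entries that guarantee a least rank in tensor completion, whatever the dimensions and observed values. The criterion is topological. For binary trees it resembles chordality of graphs: there is one small obstruction and one infinite family of cycles, and the criterion can be tested in polynomial time.

We then consider random entries of a generic order $N$ tensor with mode dimension $D$ and ranks $R$. The true rank is a minimal element after $O(N\log N)$ observations. It becomes the least element only at a sharp threshold of order $D^{N(1-1/R)}(\log N)^{1/R}$.

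## 1 Background and Overview

Generalization in deep learning is commonly attributed to a tendency of training to find the simplest predictor that fits the data. Razin, Maman and Cohen [1, 2] gave evidence that in hierarchical tensor factorization, simplicity is measured by *hierarchical tensor rank*. Unlike a norm, this measure is only partially ordered. They constructed a tensor completion problem with two incomparable minimal ranks [1, Proposition 6], and suggested partially ordered complexity measures as a tool for understanding implicit regularization.

Their example raises a question: **which training sets have a least rank?** When a least rank exists, "the simplest fit" is unambiguous, and all strictly monotone ways of combining the entries of the rank have the same minimizers. When it does not, a bias toward low rank leaves a choice to be made.

We prove three results.

- For any mode tree, a set of missing entries guarantees a least rank if and only if certain simplicial complexes built from it have no homology in codimension one (Theorem 1).
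- For binary trees, this holds if and only if the set avoids two explicit kinds of configurations, which we call *bowties* and *rings* (Theorem 2).
- Under random sampling, minimality of rank forces correct prediction only at a sample size exponential in $N$, which we determine up to a factor of $1+o(1)$. Below it there can be exponentially many minimal ranks (Theorem 3).

The closest positive result we know of concerns a single missing block [3]. Its existence statement is a special case of Theorem 1.

Section 2 fixes the setting. Section 3 gives the characterization, and Section 4 treats random samples. Sections 5 and 6 discuss related work and conclude. Full proofs are in Appendix A.

## 2 Preliminaries

Let $[N]:=\{1,\dots,N\}$. A *mode tree* $\mathcal T$ is a rooted tree with leaves $\{1\},\dots,\{N\}$ in which every interior node has at least two children and is their union. For $\mathcal W\in\mathbb R^{D_1\times\cdots\times D_N}$ and $I\subset[N]$, the *matricization* $[\![\mathcal W;I]\!]$ has rows indexed by the modes in $I$ and columns indexed by the other modes. The *hierarchical tensor rank* of $\mathcal W$ is

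$$\big(\operatorname{rank}[\![\mathcal W;\nu]\!]\big)_{\nu\in\mathcal T\setminus\{[N]\}} .$$

Ranks are compared entrywise. The tree of depth one gives the Tucker rank.

A *completion problem* consists of dimensions $D_1,\dots,D_N$, a set $M$ of missing entries, and values for all other entries. A *solution* is a tensor holding these values. We denote by $\mathcal R$ the set of hierarchical tensor ranks of solutions. An element of $\mathcal R$ is *minimal* if no other element lies below it, and *least* if it lies below all others.

**Definition 1.** A finite set $M\subset\mathbb N^N$ is *conflict-free* for $\mathcal T$ if $\mathcal R$ has a least element in every completion problem whose set of missing entries is $M$.

## 3 Characterization of Conflict-Free Sets

### 3.1 Informal Overview

Two missing entries can already create a conflict. Consider the $2\times2\times2$ tensor with slices

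$$\begin{pmatrix}1&x\\ y&0\end{pmatrix},\qquad \begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Its first matricization has rank one only at $(x,y)=(0,1)$, and its second only at $(x,y)=(1,0)$.

View the missing entries of the first slice as edges between rows and columns. They form a disconnected graph. We show that every conflict comes from such a disconnection, or from a higher dimensional analogue of it, at a single node of the mode tree.

### 3.2 Formal Presentation

A *pattern* of order $K$ consists of disjoint, finite, non-empty label sets $A_1,\dots,A_K$ and a set $P\subseteq A_1\times\cdots\times A_K$ of *missing* cells. The other cells are *observed*.

**Definition 2.** The *branches* of an interior node $\nu$ are its children and, if $\nu$ is not the root, the set $[N]\setminus\nu$. Grouping the modes of each branch into one mode turns $M$ into a pattern $M_\nu$, called the *local pattern* at $\nu$.

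**Definition 3.** A *minor* of a pattern is a pattern of order at least two obtained from it by a possibly empty sequence of the following operations.

- *Deletion:* remove a label and all cells that use it.
- *Merging:* replace two labels of one mode by a single label. A cell using the new label is missing if both cells it replaces are missing.
- *Slicing:* fix the label of one mode and drop that mode.

**Definition 4.** Regard each missing cell of an order $K$ pattern $P$ as a set of $K$ labels, and let $\langle P\rangle$ be the simplicial complex with these facets. We say that $P$ has a *hole* if the reduced homology $\widetilde H_{K-2}(\langle P\rangle;\mathbb R)$ is non-zero.

For $K=2$, a hole means that the missing edges form a disconnected graph. Labels that occur in no missing cell do not affect whether some minor has a hole. The condition below therefore does not depend on $D_1,\dots,D_N$.

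**Theorem 1.** *A set $M$ is conflict-free for $\mathcal T$ if and only if, at every interior node $\nu$ with at least three branches, no minor of $M_\nu$ has a hole.*

*Proof sketch (proof in Appendix A.3).* Separate minimizers for the branches of a node supply one column space $U_k$ per branch, and we need a solution in $U_1\otimes\cdots\otimes U_K$. When each $U_k$ is the space of vectors summing to zero, the obstruction is exactly a hole. We reduce arbitrary subspaces to this case one mode at a time, using merged patterns to construct a basis adapted to all slices at once. A sweep down the tree then combines the nodes. Conversely, fully observed slices can force any prescribed subspaces to be the only optimal ones. ∎

### 3.3 Binary Mode Trees

In a binary tree the root has two branches, and every other interior node has three. Here the criterion becomes explicit.

**Definition 5.** A *bowtie* is a $2\times2\times1$ pattern whose missing cells are $(1,2,1)$ and $(2,1,1)$. For $\ell\ge2$, a *ring* has cyclically indexed labels $v_1,\dots,v_{3\ell}$, with $v_i$ in mode $i \bmod 3$. Its missing cells are exactly the triples $\{v_i,v_{i+1},v_{i+2}\}$. A pattern *contains* another if the latter is obtained by deletions alone, up to renaming labels and permuting modes.

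**Theorem 2.** *Let $\mathcal T$ be binary. Then $M$ is conflict-free if and only if no local pattern at a non-root interior node contains a bowtie or a ring. Moreover:*

1. *the condition can be tested in polynomial time, given $\mathcal T$ and a list of the elements of $M$; and*
2. *if it fails, then for any dimensions in which every mode has a fully observed slice, some choice of observed values admits no least rank.*

*Proof sketch (proof in Appendix A.4).* Bowties and rings have minors with holes. If both are absent, every induced cycle in a union of slices lies within a single slice. This rules out holes, and also shows that merging cannot create a ring. ∎

The list cannot be shortened. Every slice of a ring is a path with three edges, so a ring contains no bowtie. It contains no smaller ring either: keeping a label together with its three missing cells forces us to keep the next label too.

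### 3.4 Implications

**Corollary 1.** *Let $w_n:[D_n]\to\mathbb R$ and $\tau\in\mathbb R$ be arbitrary. The set $M=\{d:\sum_n w_n(d_n)<\tau\}$ is conflict-free for every mode tree.*

*Proof.* Patterns of this form are preserved by grouping modes, deletion and slicing. They are also preserved by merging, where the new label receives the larger of the two weights. It thus suffices to show that they have no holes.

Sort each mode by increasing weight. Suppose a missing cell $c$ lexicographically precedes a missing cell $d$, and they first differ in mode $k$. Replacing $d_k$ by $c_k$ gives an earlier missing cell that differs from $d$ only in mode $k$. Hence the lexicographic order is a shelling. A pure shellable complex has no reduced homology below its top dimension. ∎

For example, suppose the training set consists of all inputs whose probability under a product distribution with full support is at least a given level. Then a least rank exists for all labels and all trees. Product sets $M$ are covered as well, by taking $0/1$ weights and $\tau=1$. Appendix A.6 uses this to recover the existence theorem of [3].

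## 4 Randomly Observed Entries

We now ask how many random examples are needed before every minimal solution is correct.

Fix integers $D\ge R\ge2$. For each $N$, let $\mathcal T$ be any binary mode tree, and let $\mathcal W^*\in\mathbb R^{D\times\cdots\times D}$ be in *general position*. By this we mean that at every non-root node, its matricization has rank $R$ and all $R\times R$ submatrices are invertible. This holds for almost all weights of a hierarchical tensor factorization with $R$ local components per node (Appendix A.5).

Each entry of $\mathcal W^*$ is observed independently with probability $p$. Let $m:=pD^N$ be the expected sample size, and define

$$m^*:=D^N\left(\frac{\ln N}{\binom DR D^{N-1}}\right)^{1/R}.$$

**Theorem 3.** *There is a constant $C=C(D,R)$ such that, for fixed $\epsilon\in(0,1)$ and $\gamma\in(0,1/4)$, each of the following holds with probability tending to one as $N\to\infty$.*

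1. *If $CN\ln N\le m\le(1-\epsilon)m^*$, then $(R,\dots,R)$ is minimal in $\mathcal R$ but is not least. There is another minimal element, all of whose solutions differ from $\mathcal W^*$ on at least a $1/R^2$ fraction of the entries.*
2. *If $m\ge(1+\epsilon)m^*$, then $(R,\dots,R)$ is least, and $\mathcal W^*$ is the only solution attaining it.*
3. *If $m=D^{\gamma N}$, then $\mathcal R$ has at least $2^{\gamma N/2-1}$ minimal elements.*

*Proof sketch (proof in Appendix A.5).* A standard capacity bound makes the true rank minimal. Below $m^*$, some mode has no fiber with $R$ observed entries, so the rank at that leaf can be lowered. Above $m^*$, every matricization has a fully observed $R\times R$ submatrix. For the last part, most sets of half the modes suffice to memorize the sample, while no small set of modes does. ∎

The proof also shows that minimizing the largest entry of the rank recovers $\mathcal W^*$ from $O(N\log N)$ examples. A learner known only to return *some* solution of minimal rank needs exponentially many. An account of generalization through hierarchical tensor rank must therefore say how training trades the entries of the rank against each other.

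## 5 Related Work

**Simultaneous rank minimization.** Epperly, Govindarajan and Chandrasekaran [3] proved that the missing corner of a block triangular array can be chosen to minimize the ranks of all maximal rectangular blocks at once. They built on the triangular completion theory of Kaashoek and Woerdeman [4], and asked how large a class of overlapping completion problems has tractable simultaneous minimizers. Theorem 1 settles the existence question for the matricizations of a mode tree. We make no claim that minimizing a single rank is tractable. In form, Theorem 2 parallels the role of chordal graphs in positive definite completion [5].

**Tensor recovery.** Mu et al. [6] posed Tucker rank minimization as a vector optimization problem. For Gaussian measurements, they bounded the sample size at which no other solution has rank at most that of the ground truth. Ashraphijuo and Wang [7] characterized the sampling patterns with finitely many completions of a prescribed tensor train rank. These guarantees do not exclude solutions of incomparable rank. Our capacity bound (Lemma 7) is a standard argument, close to that of [8].

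**Product codes.** The extension property behind Theorem 1 is a variant of the *extendable sets* of Kalachev and Panteleev [9], who also relate product codes to the complete multipartite complex. They fix the component codes and constrain only fully observed fibers. We constrain all fibers, and characterize the patterns for which extension is possible for every choice of codes. Configurations like the bowtie and the smallest ring also appear in work on Cohen–Macaulay point sets in products of projective lines [10].

## 6 Conclusion

Whether a set of missing entries guarantees a least hierarchical tensor rank is decided by its topology, one node of the mode tree at a time. For random training sets, the partial order matters over an exponentially wide range of sample sizes.

**Future work.** Our results do not say which minimal rank gradient descent selects. We also do not know whether merging can be omitted from Theorem 1 at nodes with more than three branches. Finally, in fixed dimensions without fully observed slices, our condition is sufficient but need not be necessary.

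## Appendix A: Deferred Proofs

### A.1 Notation

A *mode-$k$ fiber* is a set of cells obtained by fixing all labels except the $k$'th. For subspaces $U_k\subseteq\mathbb R^{A_k}$, a tensor lies in $\bigotimes_kU_k$ if and only if its mode-$k$ fibers lie in $U_k$ for every $k$.

A function $f$ on the observed cells of a pattern is *consistent* with $(U_k)_k$ if, for every $k$, its values on each mode-$k$ fiber extend to a vector in $U_k$. The pattern *glues for* $(U_k)_k$ if every consistent $f$ extends to a tensor in $\bigotimes_kU_k$. It *glues* if this holds for all choices of subspaces. Patterns of order one glue trivially.

We write $Z_k\subseteq\mathbb R^{A_k}$ for the space of vectors whose entries sum to zero.

### A.2 Useful Lemmas

**Lemma 1.** *A pattern $P$ of order $K\ge2$ glues for $(Z_k)_k$ if and only if it has no hole.*

*Proof.* Let $J$ be the complex whose facets are all the cells. Its augmented chain complex is the tensor product of the summation maps $\mathbb R^{A_k}\to\mathbb R$. These maps are surjective, so $\widetilde H_{K-2}(J)=0$.

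Tensors are the $(K-1)$-chains of $J$, and fibers correspond to its $(K-2)$-faces. Up to sign, the coefficient of $\partial F$ at a fiber is the sum of $F$ along that fiber. Hence $\bigotimes_kZ_k=\ker\partial$. A fiber is a face of $\langle P\rangle$ exactly when it contains a missing cell.

Extend $f$ by zero to the missing cells. It is consistent if and only if it sums to zero on every fully observed fiber, that is, if and only if $\partial f$ is a cycle of $\langle P\rangle$. It extends to $\bigotimes_kZ_k$ if and only if $\partial f$ is a boundary in $\langle P\rangle$.

It remains to see that every class in $\widetilde H_{K-2}(\langle P\rangle)$ arises in this way. A $(K-2)$-cycle $z$ of $\langle P\rangle$ equals $\partial F$ for some tensor $F$. If $f$ is the observed part of $F$, then $z-\partial f$ is a boundary in $\langle P\rangle$. ∎

**Lemma 2.** *If a pattern glues, so does each of its minors.*

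*Proof.* Consider one operation in mode $k$, and a function $f$ on the minor that is consistent with given subspaces. We lift both to the original pattern.

For deletion, extend $f$ and the vectors of $U_k$ by zero. For slicing, take $U_k=\mathbb R^{A_k}$ and extend $f$ by zero. In both cases the lift is consistent, and an extension of it restricts to an extension of $f$.

For merging, pull back $f$ and $U_k$ along the map that identifies the two labels. This map sends the observed cells onto the observed cells, so the pullback is well defined and consistent. Any extension of the pullback has equal slices at the two labels. It therefore descends to an extension of $f$. ∎

**Lemma 3.** *If no minor of $P$ has a hole, then $P$ glues.*

*Proof.* We use induction on the order $K$ and, for fixed $K$, on the number of modes with $U_k\ne Z_k$. The induction runs over all patterns that satisfy the hypothesis. If there is no such mode, Lemma 1 applies. Otherwise we may assume that $U_1\neq Z_1$.

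Let $X:=A_2\times\cdots\times A_K$ and $V:=U_2\otimes\cdots\otimes U_K\subseteq\mathbb R^X$. For $x\in X$, let $e_x\in V^*$ be evaluation at $x$, and let
$$L(x):=\{a\in A_1:(a,x)\text{ is observed}\}.$$
For $S\subseteq A_1$, define
$$E_S:=\operatorname{span}\{e_x:L(x)\supseteq S\},\qquad E_S^+:=\operatorname{span}\{e_x:L(x)\supsetneq S\}.$$
Choose $B_S\subseteq\{x:L(x)=S\}$ whose evaluations form a basis of $E_S/E_S^+$, and let $B:=\bigcup_SB_S$. Downward induction on $S$ gives
$$E_S=\operatorname{span}\{e_b:b\in B,\ L(b)\supseteq S\}.\tag{1}$$

**Step 1: the functionals $(e_b)_{b\in B}$ are linearly independent.** Suppose they satisfy a non-trivial relation. Among the sets $L(b)$ that occur in it, let $S$ be minimal under inclusion. Let $w$ be the part of the relation indexed by $B_S$. Then $w\notin E_S^+$, and the minimality of $S$ gives
$$w\in\operatorname{span}\{e_x:L(x)\not\subseteq S\}.\tag{2}$$
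If $S=A_1$, then (2) gives $w=0$, a contradiction. Otherwise, choose $g\in V$ that is annihilated by $E_S^+$ and satisfies $w(g)\neq0$.

Merge all labels of $A_1\setminus S$ into one label $d$. In this minor, $(d,x)$ is observed if and only if $L(x)\not\subseteq S$. The mode-1 fiber over $x$ is therefore fully observed if and only if $L(x)\supsetneq S$.

Define $f'$ on the observed cells of the minor by $f'(d,x):=g(x)$, and $f'(a,x):=0$ for $a\in S$. It vanishes on every fully observed mode-1 fiber, and each of its slices is the restriction of an element of $V$. So $f'$ is consistent with the zero-sum space in mode 1 and with $U_2,\dots,U_K$.

By the induction hypothesis, $f'$ extends to a tensor with slices $g_d\in V$ and $g_a\in V$, for $a\in S$, that sum to zero. Equation (2) gives $w(g_d)=w(g)$. Since $w$ is supported on points with $L(x)=S$, we have $w(g_a)=0$ for every $a\in S$. Summing yields $w(g)=0$, a contradiction.

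**Step 2: extending a consistent function $f$.** By Step 1, there are $\phi_b\in V$ with $\phi_b(b')=\mathbb 1[b=b']$ for $b,b'\in B$. Choose $u_b\in U_1$ extending $f(\cdot,b)$, and set
$$F:=\sum_{b\in B}u_b\otimes\phi_b\in U_1\otimes V.$$
Fix $a\in A_1$. By induction on $K$, the slice $f(a,\cdot)$ extends to some $h_a\in V$. Both $F(a,\cdot)$ and $h_a$ lie in $V$, and they agree at every $b\in B$ with $a\in L(b)$. By (1) with $S=\{a\}$, they agree at every $x$ with $a\in L(x)$. Hence $F$ extends $f$. ∎

### A.3 Proof of Theorem 1

By Lemmas 1–3, a pattern glues if and only if none of its minors has a hole.

**Sufficiency.** Fix a completion problem. For each non-root node $\mu$, let $\mathcal W^\mu$ be a solution that minimizes the rank at $\mu$. We process the interior nodes, parents before children. Throughout, we maintain a solution $\mathcal W$ whose rank is smallest possible at all children of processed nodes.

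If the root has two children, their matricizations are transposes of each other, and we start from a minimizer for either one.

At any other interior node $\nu$, including a root with three or more children, assign a subspace to each branch:

- a child $\mu$ receives the column space of $[\![\mathcal W^\mu;\mu]\!]$;
- the branch $[N]\setminus\nu$, if present, receives the column space of $[\![\mathcal W;[N]\setminus\nu]\!]$.

Each subspace comes from a solution, so the observed values are consistent with them. Since $M_\nu$ glues, their tensor product contains a solution $\mathcal W'$. The rank of $\mathcal W'$ is smallest possible at the children of $\nu$.

If $\nu$ is not the root, then $[\![\mathcal W';[N]\setminus\nu]\!]=[\![\mathcal W;[N]\setminus\nu]\!]\,Q$ for some matrix $Q$. Thus $\mathcal W'$ is obtained from $\mathcal W$ by a linear map acting on the modes in $\nu$. Every node optimized earlier either contains $\nu$ or is disjoint from it. Its matricization is therefore multiplied by a matrix on one side, and its rank does not increase.

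Replace $\mathcal W$ by $\mathcal W'$ and continue. The final solution has least rank.

**Necessity.** Fix dimensions $D_1,\dots,D_N$ that accommodate $M$. Suppose that $M_\nu$ has order $K\ge3$ and does not glue. Let $f$ be consistent with $(U_k)_k$ and have no extension in $\bigotimes_kU_k$. No $U_k$ is zero, since otherwise $f=0$. For some $s\in\mathbb N$, we can therefore choose tensors
$$G_{j,t}\in\bigotimes_{i\ne j}U_i\qquad(j\in[K],\ t\in[s])$$
such that, for every $k$, the mode-$k$ fibers of those with $j\neq k$ span $U_k$.

Increase every $D_n$ by $s$. In each branch, let $*_t$ denote the new label $(D_n+t)_n$. Keep the values $f$ on the old observed cells, and observe all new cells as follows.

- The cells with $*_t$ in mode $j$ and old labels in all other modes hold $G_{j,t}$.
- Each cell $(*_t,\dots,*_t)$ holds $1$.
- All other new cells hold $0$.

The set of missing entries is still $M$. Fix a branch $k$, and let $Y_k$ be the span of the standard basis vectors of $*_1,\dots,*_s$ in mode $k$. The mode-$k$ fibers of a solution fall into three groups, according to their $K-1$ fixed labels.

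1. *Exactly one fixed label is new.* Since $K\ge3$, these fibers vanish at all new labels of mode $k$. They span $U_k$.
2. *At least two fixed labels are new.* These fibers span $Y_k$.
3. *All fixed labels are old.* Modulo $Y_k$, these are the fibers of the old block of the solution.

Hence the rank at branch $k$ is at least $\dim U_k+s$. Equality holds if and only if all mode-$k$ fibers of the old block lie in $U_k$.

By consistency, each of the $K$ equalities holds for some solution. By the choice of $f$, no solution satisfies all of them. Each of these $K$ ranks is an entry of the hierarchical tensor rank, so $\mathcal R$ has no least element. ∎

### A.4 Proof of Theorem 2

Call an order three pattern *clean* if it contains no bowtie and no ring. For $a\in A_1$, let $P_a$ be the bipartite graph on $A_2\cup A_3$ whose edges are the missing cells of slice $a$. For $S\subseteq A_1$, let $P_S:=\bigcup_{a\in S}P_a$. For $e\in A_2\times A_3$, let $\Lambda(e):=\{a:e\in P_a\}$.

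The absence of bowties is equivalent to the following two properties.

- **(B1)** Any two disjoint edges of $P_a$ are joined by an edge of $P_a$.
- **(B2)** If $e$ and $e'$ share a vertex, then one of $\Lambda(e)$ and $\Lambda(e')$ contains the other.

In this notation, a ring consists of a cycle with edges $e_1,\dots,e_{2\ell}$ and labels $a_1,\dots,a_\ell$ such that, with indices modulo $2\ell$,
$$P_{a_j}=\{e_{2j-2},e_{2j-1},e_{2j}\}.\tag{3}$$

**Lemma 4.** *If $P$ is clean, then every induced cycle of $P_S$ lies in $P_a$ for some $a\in S$.*

*Proof.* Let $\Gamma$ be a counterexample. Delete the labels of modes 2 and 3 that are not on $\Gamma$. Shrink $S$ to a minimal set whose slices cover $\Gamma$, and delete the other labels of mode 1. Since $\Gamma$ is induced, each $P_a$ is now a proper subgraph of $\Gamma$. By (B1), it is a single path with at most three edges.

By minimality, each $a\in S$ has a *private* edge, meaning one with $\Lambda(e)=\{a\}$. By (B2), both edges adjacent to it belong to $P_a$. So $P_a$ is a path with exactly three edges, and its middle edge is its only private edge.

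Number the edges of $\Gamma$ cyclically so that $e_1$ is private to a label $a_1$. Then $a_1\in\Lambda(e_2)\setminus\Lambda(e_3)$, so (B2) gives $\Lambda(e_3)\subseteq\Lambda(e_2)$. For any $a_2\in\Lambda(e_3)$, the slice $P_{a_2}$ thus contains $e_2$ and $e_3$ but not $e_1$. It follows that $P_{a_2}=\{e_2,e_3,e_4\}$ and that $e_3$ is private to $a_2$. Continuing around $\Gamma$ yields (3), which is a ring. ∎

**Lemma 5.** *Merging two labels of a clean pattern gives a clean pattern.*

*Proof.* By symmetry, suppose that $d',d''\in A_1$ are merged into $d$, so that $P_d=P_{d'}\cap P_{d''}$. A new bowtie or ring must use $d$.

Suppose that (B1) fails for $e,e'\in P_d$. Each of $P_{d'}$ and $P_{d''}$ contains one of the two possible joining edges, and no joining edge lies in both. Then $d'$, $d''$ and the four endpoints form a ring with $\ell=2$ in $P$.

Suppose that (B2) fails. Then there are a label $a$ and adjacent edges $e\in P_d\setminus P_a$ and $e'\in P_a\setminus P_d$. One of $P_{d'},P_{d''}$ contains $e$ but not $e'$, so (B2) already fails in $P$.

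Finally, suppose that $d,a_2,\dots,a_\ell$ form a ring over a cycle $\Gamma$. Restrict modes 2 and 3 of $P$ to the vertices of $\Gamma$, and let $S:=\{d',a_2,\dots,a_\ell\}$. Then $\Gamma\subseteq P_S$. Every edge of $\Gamma$ lies on an induced cycle of $P_S$, namely a shortest cycle through that edge. The graphs $P_{a_j}$ are paths, so Lemma 4 places this cycle in $P_{d'}$. Thus $\Gamma\subseteq P_{d'}$, and likewise $\Gamma\subseteq P_{d''}$. This contradicts the fact that $P_d$ is a path on these vertices. ∎

**Lemma 6.** *No minor of a clean pattern has a hole.*

*Proof.* Deletion preserves cleanness, so by Lemma 5 every order three minor is clean. Every order two minor is a slice of an order three minor. By (B1), applied in the sliced mode, its missing edges form a connected or empty graph.

It remains to show that a clean pattern $P$ has no hole. Let $z$ be a 1-cycle of $\langle P\rangle$, and let $a\in A_1$. The part of $z$ incident to $a$ is a cone $a*y$, where $y$ is a 0-chain on the non-isolated vertices of $P_a$ whose coefficients sum to zero. By connectivity, $y=\partial c$ for a 1-chain $c$ of $P_a$. Adding the boundary $\partial(a*c)=c-a*y$ removes $a$ from $z$ and introduces no other label of $A_1$.

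Repeating this for every $a$, we may assume that $z$ is a cycle of the graph $P_{A_1}$. Splitting along chords writes $z$ as a combination of induced cycles. By Lemma 4, each of them lies in some $P_a$, and so it bounds its cone over $a$. ∎

**The characterization.** A bowtie has a slice with a hole. The complex of a ring is connected and has $3\ell$ vertices, $6\ell$ edges and $3\ell$ triangles. Its Euler characteristic is zero, so its first Betti number is positive. Together with Lemma 6 and Theorem 1, this proves the equivalence.

**Part 1.** Only the at most $3|M|$ labels that occur in missing cells matter, and bowties can be found by enumeration. Suppose there are none. For every $a\in A_1$ and every path $u_0u_1u_2u_3$ in $P_a$ with $u_0u_3\notin P_a$, set
$$S:=\{a\}\cup\{a':u_1u_2\notin P_{a'}\}.$$
Remove from $P_S$ the vertices $u_1,u_2$ and all their neighbors other than $u_0,u_3$. Then test whether $u_0$ and $u_3$ are still connected.

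If they are, a shortest connecting path closes an induced cycle of $P_S$ through $u_1u_2$. Among the slices indexed by $S$, only $P_a$ could contain this cycle. It does not: a cycle of length four would need $u_0u_3\in P_a$, and a longer one would violate (B1). By Lemma 4, $P$ contains a ring.

Conversely, given a ring, take $a=a_1$ and its path from (3). The other mode-1 labels of the ring belong to $S$. By (B2), every edge of $P_S$ at $u_1$ or $u_2$ belongs to $P_a$. Hence no vertex of the ring's cycle other than $u_1,u_2$ is removed, and the test succeeds.

**Part 2.** We show that $s=1$ suffices in the necessity proof of Theorem 1. The fully observed slices can then serve as the added ones.

The proofs of Lemmas 1 and 2 provide subspaces for which gluing fails. For a ring, these are the zero-sum spaces on its labels, each of dimension $\ell-1$. For a bowtie, they are two zero-sum spaces on two labels and one coordinate line, each of dimension one. In both cases the three dimensions are equal. For each $j$, a single matrix of maximal rank in $\bigotimes_{i\ne j}U_i$ therefore has the required row and column spaces. ∎

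### A.5 Proof of Theorem 3

We use the following known results.

- **(F1)** A sequence of $n$ polynomials of degree at most $d$ in $q$ variables has at most $\binom{nd+q}{q}$ zero patterns [11].
- **(F2)** For a set system of VC dimension $h$, with probability at least $1-\eta$, a sample of $O(\delta^{-1}(h\log(2/\delta)+\log(2/\eta)))$ independent points meets every set of measure at least $\delta$ [12].
- **(F3)** Let $X$ count the fully observed members of a family of sets of entries. Let $\Delta$ be the sum of $p^{|\alpha\cup\beta|}$ over unordered pairs $\alpha\ne\beta$ of intersecting members. Then $\Pr(X=0)$ is at most $\exp(-\mathbb EX+\Delta)$, and also at most $\exp\big(-(\mathbb EX)^2/(\mathbb EX+2\Delta)\big)$ [13, Theorem 2.18].
- **(F4)** For a binary tree, the tensors of rank at most $(R,\dots,R)$ are the image of a polynomial map of degree at most $2N$ in at most $N(DR+R^3)$ variables, namely the hierarchical Tucker parameterization [14].

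Implicit constants may depend on $D$ and $R$.

**General position is generic.** A factorization with $R$ local components per node has all ranks at most $R$ [1, Lemma 2]. Each $R\times R$ determinant of a matricization is a polynomial in the weights, so it suffices to show that this polynomial is non-zero.

Set the root weights to one and the other interior weight matrices to the identity. The tensor becomes $\sum_{r=1}^R\bigotimes_n\mathbf w_r^n$. Each $R\times R$ submatrix is then a product of two square matrices, each of which evaluates $R$ distinct monomials at $R$ independent sets of variables. Both determinants are non-zero polynomials.

**Lemma 7.** *Fix $\delta\in(0,1)$. Let $\mathcal F$ be a union of at most $2^N$ images of polynomial maps, each of degree at most $2N$ in $q\ge N$ variables. There is a constant $C_\delta$ such that if $m\ge C_\delta\,q\ln N$, then with probability tending to one, every solution in $\mathcal F$ differs from $\mathcal W^*$ on less than a $\delta$ fraction of the entries.*

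*Proof.* Let $h$ be the VC dimension of the sets on which members of $\mathcal F$ differ from $\mathcal W^*$. By (F1), $2^h\le2^N\binom{2Nh+q}{q}$, which gives $h=O(q\ln N)$.

The case $p=1$ is trivial. For $p<1$, the observed set is distributed as the set of values taken by a Poisson number of independent uniform entries, with mean $-D^N\ln(1-p)\ge m$. With probability tending to one, this number exceeds $m/2$. Now apply (F2) with $\eta=1/N$. ∎

**Lemma 8.** *(a) A tensor with rank below $R$ at some non-root node differs from $\mathcal W^*$ on at least a $1/R^2$ fraction of the entries. (b) A tensor $\mathcal W\ne\mathcal W^*$ of rank at most $(R,\dots,R)$ differs from $\mathcal W^*$ on at least a $1/(DR^3)$ fraction of the entries.*

*Proof.* For (a), every $R\times R$ submatrix at that node contains an entry where the two tensors differ. The claim follows by averaging over these submatrices.

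For (b), suppose the fraction is smaller. Let $U_\nu$ be the column space of $[\![\mathcal W^*;\nu]\!]$. A non-zero vector in $U_\nu$ has at most $R-1$ zeros, so at least a $1/R$ fraction of its entries are non-zero. For a non-zero element of $U_\mu\otimes U_{\mu'}$, the fraction is consequently at least $1/R^2$.

We show by induction from the leaves that $[\![\mathcal W;\nu]\!]$ has column space $U_\nu$. The columns of $[\![\mathcal W-\mathcal W^*;\nu]\!]$ lie in $\mathbb R^D$ if $\nu$ is a leaf, and in $U_\mu\otimes U_{\mu'}$ if $\nu$ has children $\mu,\mu'$. In each non-zero column, at least a $1/(DR^2)$ fraction of the entries are therefore non-zero. Hence less than a $1/R$ fraction of the columns are non-zero.

There are at least $R$ columns, so at least $R$ of them agree in the two tensors. These columns span $U_\nu$, and the rank bound on $\mathcal W$ completes the induction step.

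At the root, $\mathcal W-\mathcal W^*$ lies in $U_\mu\otimes U_{\mu'}$, and less than a $1/R^2$ fraction of its entries are non-zero. It is therefore zero, a contradiction. ∎

Lemmas 7 and 8(b), together with (F4), give the following:

$(\ast)$ *If $m\ge CN\ln N$, then with probability tending to one, $\mathcal W^*$ is the only solution of rank at most $(R,\dots,R)$.*

Let $\lambda:=\binom DR D^{N-1}p^R=(m/m^*)^R\ln N$.

**Part 1.** Let $\mathcal E_n$ be the event that every mode-$n$ fiber has fewer than $R$ observed entries. We show that with probability tending to one, some $\mathcal E_n$ occurs. By monotonicity, we may assume for this purpose that $m=(1-\epsilon)m^*$. Then $p$ is exponentially small and $Ne^{-\lambda}\to\infty$.

The mode-$n$ fibers are disjoint, so
$$\Pr(\mathcal E_n)\ge\Big(1-\tbinom DRp^R\Big)^{D^{N-1}}=(1-o(1))e^{-\lambda}.$$
For $n\ne n'$, apply (F3) to the $R$-element subsets of fibers in these two modes. The mean is $2\lambda$. Each subset meets $O(1)$ others, and the union of two distinct subsets has more than $R$ elements. Hence $\Delta=O(\lambda p)=o(1)$, and
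$$\Pr(\mathcal E_n\cap\mathcal E_{n'})\le(1+o(1))e^{-2\lambda}.$$
If $Y$ counts the events $\mathcal E_n$ that occur, then $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb E[Y^2]\to1$.

When $\mathcal E_n$ occurs, complete each mode-$n$ fiber by a polynomial of degree at most $R-2$ in its index. The resulting solution has rank below $R$ at the leaf $\{n\}$, and so does any minimal element below its rank. Lemma 8(a) applies to all solutions attaining that element. By $(\ast)$, the tuple $(R,\dots,R)$ is minimal as well.

**Part 2.** By $(\ast)$ and general position, it suffices to show that the matricization at every non-root node has a fully observed $R\times R$ submatrix. By monotonicity, assume that $m=(1+\epsilon)m^*$. There are fewer than $2N$ nodes, so a failure probability of $o(1/N)$ per node is enough.

After transposing if necessary, the matricization has size $n_1\times n_2$, where $D\le n_1\le n_2$ and $n_1n_2=D^N$. Let $n_0$ be a large constant.

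*Case $n_1>n_0$.* Apply (F3) to the $R\times R$ submatrices. Grouping pairs of submatrices by the numbers $i$ and $j$ of shared rows and columns gives
$$\frac{\mathbb EX+2\Delta}{(\mathbb EX)^2}=O\Big(\sum_{i,j=1}^R\frac1{n_1^in_2^jp^{ij}}\Big).$$
With $\kappa:=n_1n_2p^R=\Theta(\ln N)$, we have
$$n_1^in_2^jp^{ij}=\kappa^{ij/R}\,n_1^{i(1-j/R)}\,n_2^{j(1-i/R)}.$$
For large $N$, this is at least $D^{N/(2R)}$ if $i<R$, at least $\kappa n_0$ if $i=R>j$, and at least $\kappa^2$ if $i=j=R$. If $n_0$ is large enough, the failure probability is thus at most $N^{-2}$ for all large $N$.

*Case $n_1\le n_0$.* The number of columns with at least $R$ observed entries is binomial, with mean
$$(1-o(1))\,n_2\tbinom{n_1}Rp^R\ge(1-o(1))\lambda .$$
The inequality holds because $\binom nR/n$ is non-decreasing for $n\ge R$. We have $\lambda\ge(1+\epsilon)\ln N$. By the Chernoff bound, the probability that this number is at most the constant $(R-1)\binom{n_0}R$ is at most $e^{-(1-o(1))\lambda}=o(1/N)$. If it exceeds that constant, the pigeonhole principle gives $R$ columns that are observed in the same $R$ rows.

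**Part 3.** Define the *support* of a rank to be the set of leaves at which it is at least two. Call a set $I$ of $\lfloor N/2\rfloor$ modes *separating* if no two observed entries have the same indices on $I$.

A fixed $I$ fails to be separating with probability at most $m^2D^{-\lfloor N/2\rfloor}=o(1)$. By Markov's inequality, with probability tending to one, at least half of these sets are separating. For each separating $I$, some solution depends only on the indices in $I$. Hence some minimal element of $\mathcal R$ has its support inside $I$.

Let $k:=\lfloor\gamma N/2\rfloor$. A tensor whose rank has support of size at most $k$ is the tensor product of an order $k$ tensor and $N-k$ vectors. Such tensors form a family as in Lemma 7, with $q=D^k+ND$, and each of them has a leaf of rank below $R$. Since $q\ln N=o(m)$, Lemmas 7 and 8(a) show that with probability tending to one, none of them is a solution.

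The support of every element of $\mathcal R$ then has at least $\gamma N/2$ leaves, so it lies in at most a $2^{-\gamma N/2}$ fraction of the sets $I$. Accounting for half of these sets requires at least $2^{\gamma N/2-1}$ minimal elements. ∎

### A.6 Recovering the Overlapping Block Theorem

Consider a real block lower triangular array $(\mathbf A_{ij})_{1\le j\le i\le n}$ whose corner $\mathbf A_{n1}$ is missing. Theorem 1 of [3] states that one choice of this corner minimizes the ranks of all the matrices $\mathbf H_k:=(\mathbf A_{ij})_{i\ge k,\,j\le k}$.

Take modes $c_1,r_1,\dots,c_n,r_n$, and the mode tree whose interior nodes are the prefixes of this list with at least two modes. The labels of $c_j$ are the columns of block column $j$, together with a blank. The labels of $r_i$ are the rows of block row $i$, together with a blank. Place each entry of $\mathbf A_{ij}$ in the cell that holds its column in $c_j$, its row in $r_i$, and blanks elsewhere. Set all other cells to zero.

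The missing cells form a product set, so Corollary 1 applies. Consider the matricization at the prefix ending in $c_k$. It splits as a direct sum according to the number of non-blank labels in the prefix. Up to zero rows and columns, one summand is $\mathbf H_k^\top$, and the other summands are fully observed. A solution of least rank therefore minimizes every $\operatorname{rank}\mathbf H_k$. ∎
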